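# A short proof of the corrected asymptotics for the $L_1$-wavelet estimator in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_1$-wavelet estimator of Zhou and Zhu minimizes a weighted sum of absolute residuals in which some weights can be negative. We derive its asymptotics from one deterministic inequality and one maximal inequality, each proved in a few lines. We assume a fixed design with gaps $O(1/n)$, a regular compactly supported scaling function, a regression function of Sobolev order above $1/2$, and i.i.d. errors with median zero and a continuous positive density near zero. Under Zhou and Zhu's conditions on the resolution level, we obtain their uniform rate with a smaller logarithmic factor, provided the total weight is positive. This proviso is needed for the estimator to be well defined, and it is automatic outside two shrinking boundary strips. Their Bahadur representation is false as printed; we give a counterexample and prove a corrected version. Asymptotic normality at interior points follows.

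**MSC:** 62G05; 62G08; 60F05

**Keywords:** $L_1$-wavelet; Signed weights; Bahadur representation; Uniform rate; Symmetrization

## 1 Introduction

Suppose that an unknown function $g$ on $[0,1]$ is observed through the model

$$y_i=g(t_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $0\le t_1\le\dots\le t_n\le1$ are fixed and the errors are i.i.d. with median zero. No moments are assumed, so it is natural to estimate $g$ by a local median.

Bahadur [2] linearized the sample quantile by controlling the oscillation of the empirical distribution function, and Kiefer [6] found the exact order of the remainder. Bhattacharya and Gangopadhyay [3] gave such representations for kernel conditional quantiles. Zhao et al. [11] obtained uniform ones for dependent data, with a nonnegative kernel and a four times differentiable regression function. Cattaneo et al. [4] treated series M-estimators, allowing a nonconvex loss when the coefficients are confined to a box. On the wavelet side, Antoniadis et al. [1] studied a linear smoother built from the reproducing kernel of a multiresolution space. Zhou and Zhu [12] combined its weights with absolute loss. Their main result, Theorem 3.1 of [12], consists of a Bahadur representation and a uniform rate.

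The only earlier proof we know of for this result is the one in [12]. It imports kernel estimates, a bias theorem from [1], an almost sure bound for weighted sums, and Pollard's convexity lemma [9]. We import none of these. We show directly that the error of every minimizer is bounded by the local oscillation of $g$ plus the supremum of a weighted empirical process, once that supremum is small. A single maximal inequality then gives both parts of the theorem. There is no chaining, truncation or separate consistency argument, and the Lipschitz assumption on $g$ is not needed. Nor is convexity, which [12] uses but which fails when weights are negative.

The theorem cannot be proved exactly as printed. Our statements differ from those of [12] as follows.

1. The printed Bahadur representation is false. Its leading term has the wrong sign, and its remainder omits two terms, one of order $(2^m/n)^{3/4}$ at resolution level $m$. We prove the corrected representation and show that both terms are needed. Near the endpoints, the leading term must also be divided by the total weight.
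2. The uniform rate is proved in full, with $\sqrt{\log n}$ in place of $\log n$, whenever the total weight is positive on $[0,1]$. This is exactly the condition for the estimator to be well defined. If it fails at large levels, we show that the printed rate fails too.
3. Asymptotic normality is stated for $0<t<1$ and $n2^{-m}\to\infty$. The latter condition is used in the proof in [12] but is not listed in the statement.

The ingredients are classical. The maximal inequality comes from symmetrization, as in Marcus and Zinn [8]. Comparing the objective at the minimizer and at the true value is standard in M-estimation [10], and so is writing absolute loss as an integral of indicators [7]. The linearization follows Bahadur [2]. Reducing a supremum to finitely many scaling coefficients is a familiar wavelet device; see [5]. Our contribution is to combine these so that the signs of the weights play no role.

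Section 2 defines the estimator, Sect. 3 states the results, and Sect. 4 contains the proofs.

## 2 $L_1$-Wavelet estimation

Let $\phi$ be a real continuous scaling function with orthonormal integer translates and $\int\phi=1$, supported in an interval of length $\ell$. For an integer $m=m(n)\ge1$, put

$$E(x,v)=\sum_{k\in\mathbb Z}\phi(x-k)\phi(v-k),\qquad E_m(t,s)=2^mE(2^mt,2^ms).$$

The kernel $E$ is bounded and continuous, is unchanged when both arguments are shifted by the same integer, and vanishes for $|x-v|>\ell$. The periodic function $\Phi(x)=\sum_k\phi(x-k)$ satisfies $\int_0^1\Phi=1$ and $\int_0^1\Phi^2=\int_{\mathbb R}\phi\,\Phi=1$. Hence $\Phi\equiv1$, and so

$$\int_{\mathbb R}E(x,v)\,dv=1,\qquad E(x,x)>0.\tag{2.1}$$

Let $A_i=[s_{i-1},s_i)$, where $s_0=0$, $s_n=1$ and $s_i=(t_i+t_{i+1})/2$ otherwise. The estimator of [12] is any point

$$\hat g(t)\in\operatorname*{argmin}_{a\in\mathbb R}L(a),\qquad L(a)=\sum_{i=1}^nw_i(t)|y_i-a|,\qquad w_i(t)=\int_{A_i}E_m(t,s)\,ds.\tag{2.2}$$

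The weights can be negative. Indeed, let $x$ be the rightmost point at which $\phi$ attains its maximum. If $E(x,\cdot)$ were nonnegative, (2.1) would give $\int E(x,v)\phi(v)\,dv<\phi(x)$, whereas orthonormality gives equality.

Write $W_m(t)=\sum_iw_i(t)=\int_0^1E_m(t,s)\,ds$ for the total weight. By (2.1), $W_m=1$ on $[\ell2^{-m},1-\ell2^{-m}]$. In the boundary strips, for $2^m\ge2\ell$ and $0\le x\le\ell$,

$$W_m(x2^{-m})=\int_0^\infty E(x,v)\,dv,\qquad W_m(1-x2^{-m})=\int_{-\infty}^0E(-x,v)\,dv.\tag{2.3}$$

In particular $W_m(0)+W_m(1)=1$. Thus $W_m$ does not tend to 1 uniformly, contrary to Lemma 4.1(iv) of [12].

As $|a|\to\infty$ we have $L(a)=W_m(t)|a|+O(1)$. If $W_m(t)>0$, the minimizers form a nonempty compact set. If $W_m(t)<0$, there are none. If $W_m(t)=0$, constant data make every real number a minimizer. We therefore call $\hat g(t)$ *well defined* when $W_m(t)>0$. Fix $c_0\in(0,1]$ and set

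$$T_m=\{t\in[0,1]:W_m(t)\ge c_0\}.$$

This set always contains $[\ell2^{-m},1-\ell2^{-m}]$. If $\hat g$ is well defined on all of $[0,1]$ at the levels used, then $T_m=[0,1]$ for a suitable $c_0$. This is because each $W_m$ is continuous and the integrals in (2.3) do not depend on $m$.

## 3 Asymptotic properties

Put $N=n2^{-m}$. We number the assumptions as in [12].

- **(A1)** The errors are i.i.d. with median 0. Near 0, their distribution function $F$ has a continuous positive density $f_\epsilon$.
- **(A2)** $g$ is the continuous version of an element of the Sobolev space $\mathcal H^\nu(\mathbb R)$, with $\nu>1/2$.
- **(A3)** $g$ is Lipschitz of order $\gamma>0$.
- **(A4)** $\phi$ is compactly supported, is regular and Lipschitz of order $l>\nu$, and has Fourier transform $1+O(\xi)$ as $\xi\to0$.
- **(A5)** $\max_i|t_i-t_{i-1}|=O(1/n)$, with the convention $t_0=0$, $t_{n+1}=1$.
- **(A6)** $\max_i|s_i-s_{i-1}-\kappa(s_i)/n|=o(1/n)$ for a Lipschitz function $\kappa$.
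- **(A7)** (i) $N\to\infty$. (ii) $2^m=O(n^{1-2p})$ for some $0<p\le1/2$. (iii) $n2^{-2m\nu^*}\to0$, where $\nu^*=\min(3/2,\nu,\gamma+1/2)-e$, with $e>0$ if $\nu=3/2$ and $e=0$ otherwise.

*Remark 3.1* Assumption (A3) is listed only for comparison with [12]. From (A4) we use only the properties of $\phi$ stated in Sect. 2.

Fix $\delta>0$ such that $f_\epsilon$ is continuous and positive on $[-2\delta,2\delta]$. Let $\tau$ be the modulus of continuity of $f_\epsilon$ on that interval, and put

$$Z_n(t)=\sum_{i=1}^nw_i(t)\operatorname{sign}(\epsilon_i),\qquad
\eta_m=\begin{cases}2^{-m(\nu-1/2)},&1/2<\nu<3/2,\\ \sqrt m\,2^{-m},&\nu=3/2,\\ 2^{-m},&\nu>3/2.\end{cases}$$

The results hold for every choice of minimizers in (2.2). Outer probability is understood where measurability fails.

**Theorem 3.1** *Assume* (A1), (A2), (A4) *and* (A5).

(i) (*Bahadur representation*) *Under* (A7)(i), *for any nonrandom $t\in T_m$, which may vary with $n$,*

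$$\hat g(t)=g(t)+\frac{Z_n(t)}{2f_\epsilon(0)W_m(t)}+R_n,\qquad R_n=O_p\big\{\eta_m+N^{-3/4}+N^{-1/2}\tau(N^{-1/2})\big\}.$$

(ii) (*Rate of convergence*) *Under* (A7)(ii),

$$\sup_{t\in T_m}|\hat g(t)-g(t)|=O_p\Big\{\sqrt{m2^m/n}+\eta_m\Big\}.$$

*If $\hat g$ is well defined on all of $[0,1]$, both parts hold with $[0,1]$ in place of $T_m$.*

*Remark 3.2* Since $m=O(\log n)$, the rate in (ii) improves on the rate $\sqrt{2^m/n}\,\log n+n^{-\gamma}+\eta_m$ of [12]. In (i), [12] has the leading term $-Z_n(t)/\{2f_\epsilon(0)\}$ and the remainder

$$O_p\Big\{n^{-\gamma}+\eta_m+\sqrt{2^m/n^{1+\gamma}}\Big\}.\tag{3.1}$$

Our $R_n$ satisfies (3.1) whenever the two additional terms are $O(n^{-\gamma}+\eta_m)$. This holds, for example, if $N^{-1/2}=O(\eta_m)$. In all cases $R_n=O_p(\eta_m)+o_p(N^{-1/2})$. If $f_\epsilon$ is Hölder of order $1/2$ near 0, then $R_n=O_p(\eta_m+N^{-3/4})$.

As in [1, 12], the limit law concerns the value at the dyadic point $t^{(m)}=\lfloor2^mt\rfloor/2^m$.

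**Theorem 3.2** (Asymptotic normality) *Assume* (A1), (A2), (A4)–(A6), (A7)(i) *and* (A7)(iii). *For fixed $t\in(0,1)$,*

$$\sqrt N\big\{\hat g(t^{(m)})-g(t)\big\}\xrightarrow{D}\mathcal N\Big(0,\frac{\omega_0^2\kappa(t)}{4f_\epsilon^2(0)}\Big),\qquad\omega_0^2=\sum_k\phi^2(k).$$

The next result explains why the printed theorem had to be changed. Neither theorem depends on it.

**Proposition 3.1** *Assume* (A1), (A4), (A7)(i) *and $m\to\infty$. Let $g=0$ and $t_i=(i-1/2)/n$.*

(i) *At $t=1/2$, the remainder $R_n$ is not $o_p(N^{-3/4})$.*

(ii) *Suppose that one of the integrals in* (2.3) *is nonpositive for some $x\in[0,\ell]$. Then, at the corresponding points $t=x2^{-m}$ or $t=1-x2^{-m}$, either $\hat g(t)$ does not exist for large $n$, or it does not tend to 0 in probability.*

*Remark 3.3* In Proposition 3.1(i), take $\nu=2$, $\gamma=1$, $2^m\asymp n^{1/2}$, Gaussian errors and a sufficiently regular Daubechies scaling function. All of (A1)–(A7) hold. The bound (3.1) is $O_p(n^{-1/2})$, but $R_n$ is not $o_p(n^{-3/8})$. So the printed representation fails even after its sign is corrected. With the printed sign, the remainder is $Z_n/f_\epsilon(0)+R_n$, which has exact order $n^{-1/4}$.

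The term containing $\tau$ is also needed. In the same example, let $f_\epsilon(u)=1+|u|^\alpha$ near 0, with $0<\alpha<1/2$. Equation (4.4) below gives $|R_n|=|\hat g(1/2)|^{1+\alpha}/(1+\alpha)+O_p(N^{-3/4})$. By Theorem 3.2, this has exact order $N^{-(1+\alpha)/2}\asymp N^{-1/2}\tau(N^{-1/2})$.

*Remark 3.4* We do not decide whether (A4) forces the integrals in (2.3) to be positive. For each $\phi$ for which they are, Theorem 3.1(ii) proves the printed uniform rate on $[0,1]$ as $m\to\infty$. For any other $\phi$, Proposition 3.1(ii) disproves it.

## 4 Technical proofs

The positive constants $c,C$ may change from line to line and do not depend on $n$, $m$ or $t$. We take $n$ large enough that $N\ge1$. For a given $t$, write $w_i=w_i(t)$, $W=W_m(t)$, $Z_n=Z_n(t)$ and $d_i=g(t_i)-g(t)$. Three lemmas are needed.

**Lemma 4.1** *Under* (A2), (A4) *and* (A5), *for all $t\in[0,1]$:*

(i) $\max_i|w_i|\le C/N$, $\ \sum_i|w_i|\le C$ *and* $\sum_iw_i^2\le C/N$;

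(ii) $|d_i|\le C\eta_m$ *whenever* $w_i\ne0$.

*Proof* The function $E_m(t,\cdot)$ is bounded by $C2^m$ and vanishes outside $|s-t|\le\ell2^{-m}$, while $|A_i|\le C/n$. This gives (i). It also shows that $w_i\ne0$ implies $|t_i-t|\le C2^{-m}$. For $|s-t|\le C2^{-m}$, Fourier inversion and the Cauchy–Schwarz inequality give

$$|g(s)-g(t)|^2\le C\|g\|_{\mathcal H^\nu}^2\int_0^\infty\frac{\min(1,4^{-m}\xi^2)}{(1+\xi^2)^\nu}\,d\xi\le C\eta_m^2,\tag{4.1}$$

since the integral is at most $4^{-m}\big(1+\int_1^{2^m}\xi^{2-2\nu}d\xi\big)+\int_{2^m}^\infty\xi^{-2\nu}d\xi$. □

**Lemma 4.2** *Let $V_1,\dots,V_n$ be independent real random variables, $b_1,\dots,b_n$ real numbers, and $J$ an interval. Put $\chi_i(a)=I\{V_i\in J,\ V_i\le a\}$. For $q\ge2$, with $\|\cdot\|_q$ the $L^q$ norm,*

$$\Big\|\sup_a\Big|\sum_ib_i\{\chi_i(a)-\mathbb E\chi_i(a)\}\Big|\Big\|_q\le4\sqrt q\,\Big\|\Big(\sum_ib_i^2I\{V_i\in J\}\Big)^{1/2}\Big\|_q.$$

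*Proof* By Jensen's inequality, replacing each $\mathbb E\chi_i$ by an independent copy $\chi_i'$ does not decrease the left side. The processes $\chi_i-\chi_i'$ are independent and symmetric, so multiplying them by independent uniform signs $\sigma_i$ preserves their joint law. By the triangle inequality, the left side is at most $2\|\sup_a|\sum_i\sigma_ib_i\chi_i(a)|\|_q$.

Condition on the $V_i$ and list those lying in $J$ in increasing order. Each sum $\sum_i\sigma_ib_i\chi_i(a)$ is then a partial sum $M_k$ of the independent terms $\sigma_ib_i$. Let $M$ be the full sum. Doob's inequality $\|\max_k|M_k|\|_q\le2\|M\|_q$ and Khintchine's inequality $\|M\|_q\le\sqrt q\,\|M\|_2$, both applied conditionally, finish the proof. □

Put $\epsilon_i^*=\epsilon_i+d_i$, $\hat\theta=\hat g(t)-g(t)$ and $H=F-1/2$, and define

$$S(\theta)=\sum_iw_i\big(I\{\epsilon_i^*\le\theta\}-\tfrac12\big),\qquad X=S-\mathbb ES,\qquad D(t)=\sup_{\theta\in\mathbb R}|X(\theta)|.$$

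With $B(\theta)=\sum_iw_i\{F(\theta-d_i)-F(\theta)\}$, we have

$$L(g(t)+\theta)-L(g(t))=2\int_0^\theta S(u)\,du,\qquad S=WH+B+X.\tag{4.2}$$

The next lemma is deterministic and takes the place of convexity.

**Lemma 4.3** *Assume* (A1), (A2), (A4) *and* (A5).

(i) $\sup_{|\theta|\le\delta}|B(\theta)|\le C\eta_m$ *and* $\int_{\mathbb R}|B|\le C\eta_m$.

(ii) *There are constants $c,C>0$ such that, if $t\in T_m$ and $D(t)\le c$, then $|\hat\theta|\le C\{\eta_m+D(t)\}$.*

*Proof* (i) For $|\theta|\le\delta$ we have $|F(\theta-d)-F(\theta)|\le C|d|$. This follows from the bounded density if $|d|\le\delta$, and is trivial otherwise. By Fubini's theorem, $\int_{\mathbb R}|F(\theta-d)-F(\theta)|\,d\theta=|d|$. Now apply Lemma 4.1.

(ii) Suppose $r=|\hat\theta|>0$ and put $\rho=\min(r,\delta)$. By (A1), $H(u)$ has the sign of $u$ and $|H(u)|\ge c\min(|u|,\delta)$. Hence $W\int_0^{\hat\theta}H\ge c_1r\rho$ for a constant $c_1>0$. Since $L(\hat g(t))\le L(g(t))$, (4.2) and part (i) give

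$$0\ge\int_0^{\hat\theta}S\ge c_1r\rho-C\eta_m\rho-D(t)r.$$

Dividing by $\rho$ and using $r/\rho\le1+r/\delta$, we get

$$c_1r\le C\eta_m+D(t)+D(t)r/\delta.$$

If $D(t)\le c_1\delta/2$, the last term is at most $c_1r/2$, and the claim follows. □

*Proof of Theorem 3.1* (i) Lemma 4.1(i) gives $Z_n=O_p(N^{-1/2})$. Together with Lemma 4.2 for $J=\mathbb R$ and $q=2$, it also gives $D(t)=O_p(N^{-1/2})$. By Lemma 4.3,

$$\hat\theta=O_p(\eta_m+N^{-1/2}).$$

This already proves the assertion along those $n$ for which $\eta_m\ge N^{-1/2}$. So assume $\eta_m<N^{-1/2}$.

Put $r=KN^{-1/2}$, where $K$ is a fixed integer. If $K$ is large, then $|d_i|\le r$ whenever $w_i\ne0$, and $\limsup_nP(|\hat\theta|>r)$ is as small as we wish. It therefore suffices to work on the event $|\hat\theta|\le r$, with $n$ so large that $r\le\delta$. By (4.2),

$$WH(\hat\theta)-\tfrac12Z_n=S(\hat\theta)-B(\hat\theta)-\{X(\hat\theta)-X(0)\}-\{X(0)+\tfrac12Z_n\}.\tag{4.3}$$

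We bound the four terms on the right.

- At a minimizer, $S(\hat\theta-)\le0\le S(\hat\theta)$, so $S(\hat\theta)$ is at most the jump of $S$ there. The $\epsilon_i^*$ with $w_i\ne0$ have no atoms in $[-r,r]$, hence almost surely no ties there. Thus $|S(\hat\theta)|\le\max_i|w_i|\le C/N$.
- By Lemma 4.3(i), $|B(\hat\theta)|\le C\eta_m$.
- If $w_i\ne0$, then $P(|\epsilon_i^*|\le r)\le Cr$. Apply Lemma 4.2 with $V_i=\epsilon_i^*$, $b_i=w_i$, $J=[-r,r]$ and $q=2$. The process in that lemma has the same increments on $J$ as $X$. Hence $\|\sup_{|\theta|\le r}|X(\theta)-X(0)|\|_2\le C\sqrt{r/N}$.
- Almost surely, $X(0)+Z_n/2$ equals $\sum_iw_i(I\{\epsilon_i\le-d_i\}-I\{\epsilon_i\le0\})$ minus its mean. Its variance is at most $\sum_iw_i^2P(|\epsilon_i|\le r)\le Cr/N$.

Since $\sqrt{r/N}=\sqrt K\,N^{-3/4}$, we obtain

$$WH(\hat\theta)=\tfrac12Z_n+O_p(\eta_m+N^{-3/4}).\tag{4.4}$$

Finally, $\tau$ is subadditive, so

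$$|H(\hat\theta)-f_\epsilon(0)\hat\theta|\le r\tau(r)\le K^2N^{-1/2}\tau(N^{-1/2}).$$

Dividing (4.4) by $Wf_\epsilon(0)\ge c_0f_\epsilon(0)$ proves (i).

(ii) Write $w_i(t)=\sum_k\phi(2^mt-k)b_{ik}$, where $b_{ik}=2^m\int_{A_i}\phi(2^ms-k)\,ds$. Since $\sum_k|\phi(x-k)|\le C$,

$$\sup_{t\in[0,1]}D(t)\le C\max_kD_k,\qquad D_k=\sup_a\Big|\sum_ib_{ik}\big(I\{y_i\le a\}-P(y_i\le a)\big)\Big|.$$

At most $C2^m$ indices $k$ have some $b_{ik}\ne0$. Also $|b_{ik}|\le C/N$ and $\sum_i|b_{ik}|\le\int|\phi|$, so Lemma 4.2 gives $\|D_k\|_q\le C\sqrt{q/N}$. With $q=m+1$,

$$\big\|\max_kD_k\big\|_q\le(C2^m)^{1/q}\max_k\|D_k\|_q\le C\sqrt{m/N}.$$

The right side tends to 0 by (A7)(ii). So, with probability tending to one, Lemma 4.3(ii) applies at all $t\in T_m$ simultaneously. This proves (ii). □

The remaining proofs use the Berry–Esseen theorem in the following form. If independent summands are bounded in absolute value by $b$ and their sum has standard deviation $\sigma>0$, then the distribution function of the standardized sum is uniformly within $Cb/\sigma$ of the standard normal one.

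*Proof of Theorem 3.2* By (A7)(iii), $m\to\infty$ and $N\eta_m^2=O(n2^{-2m\nu^*})\to0$. In particular, $W_m(t^{(m)})=1$ for large $n$. Theorem 3.1(i) and (4.1) give

$$\sqrt N\{\hat g(t^{(m)})-g(t)\}=\frac{\sqrt N\,Z_n(t^{(m)})}{2f_\epsilon(0)}+o_p(1).$$

For $u=(j+x)2^{-m}$ with $j\in\mathbb Z$, the substitution $v=2^ms-j$ yields

$$N\sum_iw_i(u)^2=\int_{-j}^{2^m-j}h_n(v)E(x,v)\,dv,\tag{4.5}$$

where $h_n=Nw_i(u)$ on the interval $2^mA_i-j$. This value is $n|A_i|$ times the average of $E(x,\cdot)$ over that interval, whose length is $O(1/N)$.

Take $x=0$ and $j=\lfloor2^mt\rfloor$. The functions $h_n$ are uniformly bounded, and $h_n(v)\to\kappa(t)E(0,v)$ by (A6). By dominated convergence and orthonormality, the variance (4.5) of $\sqrt N\,Z_n(t^{(m)})$ tends to $\kappa(t)\int E(0,v)^2dv=\kappa(t)\omega_0^2$. Its summands are bounded by $CN^{-1/2}$. The result follows from the Berry–Esseen theorem if $\kappa(t)>0$, and from Chebyshev's inequality if $\kappa(t)=0$. □

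*Proof of Proposition 3.1* Here $d_i=0$, $B=0$ and $\kappa\equiv1$.

(i) Put $\bar\theta=Z_n/\{2f_\epsilon(0)\}$, so that $R_n=\hat\theta-\bar\theta$ for large $n$. Both $\bar\theta$ and the event

$$\Omega_n=\Big\{1\le\sqrt N\,\bar\theta\le2,\quad N\sum_{i:\epsilon_i>0}w_i^2\ge\omega_0^2/4\Big\}$$

depend only on the signs of the errors. By the argument following (4.5), $\sqrt N\,\bar\theta$ has a nondegenerate normal limit. The variable $N\sum_{\epsilon_i>0}w_i^2$ has mean tending to $\omega_0^2/2$ and variance $O(1/N)$. Hence $\liminf_nP(\Omega_n)>0$.

Fix a sign pattern in $\Omega_n$, and let $P'$ denote conditional probability given it. Then

$$S(\bar\theta)=S(0)+\sum_{i:\epsilon_i>0}w_iI\{\epsilon_i\le\bar\theta\}.$$

Under $P'$, the term $S(0)$ is constant and the indicators are independent with mean $2H(\bar\theta)\asymp N^{-1/2}$. So $S(\bar\theta)$ has standard deviation at least $cN^{-3/4}$, and its summands are bounded by $C/N$. For $0<z<1$, the Berry–Esseen theorem gives

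$$P'\{|S(\bar\theta)|\le zN^{-3/4}\}\le C(z+N^{-1/4}).$$

Let $Q=\sum_i|w_i|I\{|\epsilon_i-\bar\theta|\le z^2N^{-3/4}\}$. The conditional densities are bounded near 0, so Markov's inequality gives $P'(Q>zN^{-3/4})\le Cz$.

If $|R_n|\le z^2N^{-3/4}$, then $S(\bar\theta)$ is within $Q$ of both $S(\hat\theta-)\le0$ and $S(\hat\theta)\ge0$, and hence $|S(\bar\theta)|\le Q$. Therefore

$$P'\{|R_n|\le z^2N^{-3/4}\}\le C(z+N^{-1/4})\le\tfrac12$$

for a small fixed $z$ and all large $n$. It follows that $\liminf_nP(|R_n|>z^2N^{-3/4})>0$.

(ii) If the integral is negative, $L$ has no minimizer. Suppose it is zero, so that $S=X$ by (4.2), and suppose that $\hat\theta=o_p(1)$. Lemma 4.2 gives $D(t)=O_p(N^{-1/2})$, so

$$\sqrt N\{L(\delta)-L(0)\}\ge\sqrt N\{L(\hat\theta)-L(0)\}\ge-2\sqrt N\,D(t)|\hat\theta|=o_p(1).\tag{4.6}$$

On the other hand, $W=0$ gives $L(\delta)-L(0)=\sum_iw_i(U_i-\mathbb EU_i)$, where the variables $U_i=|\epsilon_i-\delta|-|\epsilon_i|$ are i.i.d., bounded and nonconstant. By (4.5) with $j=0$ or $j=2^m$, the quantity $N\sum_iw_i^2$ tends to $\int_0^\infty E(x,v)^2dv$ or $\int_{-\infty}^0E(-x,v)^2dv$, respectively. Both are positive by (2.1) and continuity. By the Berry–Esseen theorem, the left side of (4.6) has a nondegenerate centered normal limit. This contradicts (4.6). □

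## References

1. Antoniadis, A., Grégoire, G., McKeague, I.W.: Wavelet methods for curve estimation. J. Am. Stat. Assoc. **89**, 1340–1353 (1994)
2. Bahadur, R.R.: A note on quantiles in large samples. Ann. Math. Stat. **37**, 577–580 (1966)
3. Bhattacharya, P.K., Gangopadhyay, A.K.: Kernel and nearest-neighbor estimation of a conditional quantile. Ann. Stat. **18**, 1400–1415 (1990)
4. Cattaneo, M.D., Feng, Y., Shigida, B.: Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715 (2024)
5. Giné, E., Nickl, R.: Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press, Cambridge (2016)
6. Kiefer, J.: On Bahadur's representation of sample quantiles. Ann. Math. Stat. **38**, 1323–1342 (1967)
7. Knight, K.: Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Stat. **26**, 755–770 (1998)
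8. Marcus, M.B., Zinn, J.: The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. Ann. Probab. **12**, 335–360 (1984)
9. Pollard, D.: Asymptotics for least absolute deviation regression estimators. Econom. Theory **7**, 186–199 (1991)
10. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
11. Zhao, Z., Wei, Y., Lin, D.K.J.: Asymptotics of nonparametric L-1 regression models with dependent data. Bernoulli **20**, 1532–1559 (2014)
12. Zhou, X., Zhu, F.: Asymptotics for $L_1$-wavelet method for nonparametric regression. J. Inequal. Appl. (2020)
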